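# Predictive Fisher Information and the Minimax Rate of Derivative Estimation with an Unknown Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Differencing allows the derivatives of a regression function to be estimated without knowing the error law. We ask how much accuracy this ignorance costs. The setting is pointwise estimation with a uniform random design, iid errors, and a Taylor remainder bounded by $|x|^\beta$, where $\beta$ is known. The error law lies in a given class. This class is arbitrary apart from a uniform bound on one absolute moment of any positive order. In particular, its members need not be symmetric or unimodal, or have densities.

We show that the minimax error is determined by a least favorable *predictive* Fisher information, up to logarithmic factors in the sample size and in the error. This is the Fisher information of the smoothed posterior mean of the error law. The lower bound follows from a new Hellinger inequality for mixtures, proved by taking symmetric differences in the frequency domain. The upper bound is attained by a confidence interval, not efficiently computable, whose coverage tends to one uniformly over all laws obeying the moment bound. For bounded densities of a given fractional roughness, we compute the minimax exponent. It has two regimes and lies strictly between the regular exponent and the exponent for a known law.

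**Keywords:** Cramér–Rao bound, derivative estimation, differenced method, heavy-tailed error, minimax rate, unknown error law

## 1. Introduction

Growth rates, velocities and accelerations are derivatives of curves observed with noise, and the distribution of that noise is seldom known. Wang et al. (2019) showed that least absolute deviation regression on differences of the responses estimates the first derivative without a finite error variance or a zero error median. The variances of their LowLAD and RLowLAD estimators involve the whole error density. They closed by asking whether more information can be drawn from this density, and whether the Cramér–Rao bound can be reached.

For a fixed regular density, the bound can be reached by adaptive estimation. This goes back to Stone (1975) and Bickel (1982). It was carried over to nonparametric regression by Linton and Xiao (2007) and Young et al. (2026). However, Fisher information counts every feature of the density, including features that a sample of size $n$ cannot reveal. When it is infinite, it does not even identify the rate.

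Beyond the regular case, the literature treats particular classes of laws. Jirak et al. (2014) studied one-sided errors. Baraud et al. (2017) bounded the Hellinger risk of regression with an unknown error density. For location, Gupta et al. (2022, 2023) gave guarantees in terms of smoothed Fisher information. Compton and Valiant (2025) showed that the known-law two-point rate is nearly attainable for symmetric log-concave mixtures, but not for all symmetric unimodal laws. See also Compton and Schramm (2026) and Wang and Gao (2026). In Gaussian white noise, Castillo and Cator (2011) showed that not knowing a rough signal slows the estimation of its shift. To our knowledge, no earlier result characterizes the minimax rate for a general class of error laws.

In this paper we give such a characterization for pointwise derivative estimation. We assume a uniform random design, a known bound on the Taylor remainder, and a bounded fractional moment. The classical bandwidth solves $nh^{2\beta+1}I(f)\asymp1$. We replace $I(f)$ by the information in the posterior mean of the error law, under a least favorable prior. The resulting equation gives the minimax rate for every class, up to logarithmic factors in the sample size and the error.

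Section 2 defines the information and states the main theorem. Section 3 describes the estimator. Section 4 compares the resulting rates with existing ones, and Section 5 concludes. The proofs are in four appendices.

*Notation.* We write $\ell=\log n$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $I(f)=\int f'^2/f$. The law $N(0,\sigma^2)$ is $\gamma_\sigma$, and its density is $\phi_\sigma$. Laws are identified with their densities when these exist. The positive constants $c,C$ may change from line to line. We use the joint convexity of $H^2$ and the standard bounds
$$H^2(f,f(\cdot-t))\le t^2I(f)/4,\qquad I(P*\gamma_\sigma)\le\sigma^{-2}.\tag{1}$$

## 2. Predictive Information and the Minimax Rate

### 2.1. Motivation

Let $\mathcal F$ be a class of error laws. Throughout, a *prior* $\Pi$ is a finitely supported probability measure on $\mathcal F$. Draw $P$ from $\Pi$, observe some data generated from $P$, and let $\bar P$ be the posterior mean of $P$. Features of $P$ that the data do not reveal are averaged out in $\bar P$.

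The role of $\bar P$ is already visible in the local model of Wang et al. (2019):
$$Y_j=p(j/n)+\epsilon_j,\qquad |j|\le k,$$
where $p$ is a polynomial of degree at most four and $k\ge2$. Call an estimator of $p'(0)$ *equivariant* if adding any such polynomial to the data adds its derivative at zero to the estimate. Let $V_k\sim75n^2/(8k^3)$ be the variance of least squares under errors of unit variance.

**Proposition 1** *Let $\mathcal F$ be a class of densities, and let $\bar P$ be based on $2k$ iid errors. Every equivariant estimator $T$ satisfies*
$$\sup_{P\in\mathcal F}\mathrm E_P\{T-p'(0)\}^2\ \ge\ \frac{2k}{2k+1}\cdot\frac{V_k}{\inf_\Pi \mathrm E\,I(\bar P)}.$$

Point-mass priors give the Cramér–Rao bound, apart from the first factor. If $\bar P$ were based on no data, the denominator would be the least information over the convex hull of $\mathcal F$, as in Huber (1964). A related Bayesian device gives second-order bounds in white noise (Dalalyan et al., 2006).

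### 2.2. The Main Theorem

Consider the model
$$Y_i=m(X_i)+\epsilon_i,\qquad1\le i\le n.\tag{2}$$
The $X_i$ are iid uniform on $[-1,1]$. The $\epsilon_i$ are iid with law $P$ and independent of the design.

Fix $\beta>1$ and an integer $1\le r<\beta$, and put $D=\lceil\beta\rceil-1$. Let $\mathcal M$ consist of the measurable functions $m$ for which
$$\Big|m(x)-\sum_{j=0}^D\theta_jx^j\Big|\le|x|^\beta\quad\text{on }[-1,1]$$
for some $\theta_0,\dots,\theta_D\in[-1,1]$. This is a Taylor class of the kind used by Sacks and Ylvisaker (1978) and Fan (1993). The target is $\theta_r$, which equals $m^{(r)}(0)/r!$ when that derivative exists.

Fix $\nu,\Lambda>0$, and let $\mathcal P$ be the set of all laws with $\mathrm E|\epsilon|^\nu\le\Lambda$. A small $\nu$ allows tails heavier than those of the Cauchy law. For a nonempty class $\mathcal F\subset\mathcal P$, define the minimax error
$$R_n(\mathcal F)=\inf\Big\{\delta:\ \sup_{m\in\mathcal M,\,P\in\mathcal F}\Pr(|\hat\theta_r-\theta_r|>\delta)\le\tfrac14\ \text{ for some }\hat\theta_r\Big\}.$$
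Randomized estimators are allowed.

At distance $u$ from the target point, the remainder can blur an error by $\sigma_u=u^\beta$. Accordingly, write $P_u=P*\gamma_{\sigma_u}$. For $N$ a power of two, let $U_N=\{1,\frac12,\frac14,\dots,\frac1N\}$.

The *reference sample* from $P$ consists of $Nu$ draws from $P_u$ for each $u\in U_N$, all independent. It has $2N-1$ members. From now on, $\bar P$ is the posterior mean given the reference sample. Define
$$\mathcal I_N(h)=\inf_\Pi\sum_{u\in U_N,\,u\le h}Nu^{2\beta+1}\,\mathrm E\,I(\bar P_u),\qquad h_N(\mathcal F)=\max\{h\in U_N:\mathcal I_N(h)\le1\}.\tag{3}$$
We call $\mathrm E\,I(\bar P_u)$ the *predictive Fisher information*. By (1), $\mathcal I_N(1/N)\le1$, so $h_N$ is well defined.

Let $N_+$ be the smallest power of two that is at least $n\ell^3$. Let $N_-$ be the largest power of two that is at most $n/\ell^{12}$.

**Theorem 2** *In model (2), there are $C$ and $n_0$, depending only on $(\beta,\nu,\Lambda)$, such that for every $n\ge n_0$ and every nonempty $\mathcal F\subset\mathcal P$,*
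$$\tfrac14\,h_{N_+}(\mathcal F)^{\beta-r}\ \le\ R_n(\mathcal F)\ \le\ C\ell^{2r}\,h_{N_-}(\mathcal F)^{\beta-r}.$$

The class may depend on $n$, need not be convex, and may contain discrete or singular laws. Whenever $h_N$ is a power of $N$ up to logarithms, the theorem gives the exact exponent of the minimax error. The cost of not knowing the law is measured by the gap between $h_N(\mathcal F)$ and $\sup_{P\in\mathcal F}h_N(\{P\})$.

### 2.3. A Difference Inequality for Mixtures

For a known law, lower bounds use the subadditivity of $H^2$ over independent observations. Mixing over $P$ destroys independence. The next result restores subadditivity, with predictive densities in place of the true ones.

**Theorem 3** *Let $P$ be a random index with finitely many values. Given $P$, let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent, where $Y_i$ and $Y_i'$ have density $f_{P,i}$. Let $q$ be the marginal density of $(Y_1,\dots,Y_n)$. Let $\bar f_i$ be the conditional density of $Y_i$ given the other $2n-1$ variables. Then for every $v\in\mathbb R^n$,*
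$$H^2(q,q(\cdot-v))\le4\sum_{i=1}^n\mathrm E\,H^2(\bar f_i,\bar f_i(\cdot-v_i)).$$

The proof moves $Y_i$ and $Y_i'$ in opposite directions. It then uses the fact underlying LowLAD: the difference of an exchangeable pair is symmetric. Here the pair consists of two Fourier variables.

## 3. Estimation Methodology

The estimator is built from tests, following Le Cam (1973) and Birgé (1983). It seeks a polynomial whose residuals show a detectable feature that does not move with $x$.

Put $N=N_-$, and fix a sufficiently large integer $c_0=c_0(\beta,\nu,\Lambda)$. Let $\Gamma$ be the set of multiples of $n^{-c_0}$ in $[-3n^{c_0},3n^{c_0}]$. A *grid polynomial* has degree at most $D$ and coefficients in $\Gamma\cap[-1,1]$. Let $\mathcal G$ be the finite set of step functions on the cells of $\Gamma$ that take values in $\Gamma\cap[0,1]$ and vanish outside $[-n^{c_0},n^{c_0}]$.

A *probe* is a pair $(u,g)\in U_N\times\mathcal G$. For a probe and a law $P$, define
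$$\psi=g*\phi_{\sigma_u},\qquad A(t)=\{\mathrm E_P\,\psi(\epsilon+t)\}^{1/2},\qquad\Omega=\sup_{|t-t'|\le\sigma_u}|A(t)-A(t')|.\tag{4}$$
The probe is *good for $P$* if $\Omega\ge\tau_u$, where $\tau_u=(Nu\ell^5)^{-1/2}$.

For $u\in U_N$, let $B_u=(u/(2\ell^2),\,u/\ell^2]$ and $k_u=\lceil Nu\ell^9\rceil$. Split the first $3k_u$ observations with $X_i\in B_u$ into three subsamples of size $k_u$. If some block has too few observations, report the interval $[-1,1]$.

**Step 1: Learning.** From the first subsamples, construct a list of at most $\exp(C\ell^3)$ probes, as in Proposition 12 of Appendix C. Only this step uses $\mathcal F$. If several classes are given, merge their lists.

**Step 2: Prediction.** For each listed probe $(u,g)$ and each grid polynomial $p$, compute from the second subsample of $B_u$
$$a(t)=\Big\{\frac1{k_u}\sum_i\psi(Y_i-p(X_i)+t)\Big\}^{1/2},\qquad\omega=\sup_{|t-t'|\le\sigma_u}|a(t)-a(t')|.$$

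**Step 3: Validation.** For each grid polynomial $\tilde p$ and each $t\in\Gamma$, put
$$b(x)=a(t+p(x)-\tilde p(x)).$$
Let $b^-$ and $b^+$ be the lower and upper quartiles of $b(X)$, for $X$ uniform on $B_u$. Put $E^-=\{b\le b^-\}$ and $E^+=\{b\ge b^+\}$. Let $d^\pm$ be the square root of the average of $\psi(Y_i-\tilde p(X_i)+t)$ over the members of the third subsample with $X_i\in E^\pm$. An empty average is zero. *Accept* $(p,u,g)$ if $\omega\ge\tau_u/2$ and
$$d^-\le b^-+\omega/10,\qquad d^+\ge b^+-\omega/10\qquad\text{for all }\tilde p\text{ and }t.\tag{5}$$

Choose an accepted triple with the smallest $u$. Let $\hat S$ be the interval centered at the $r$th coefficient of $p$, with radius $C_1\ell^{2r}u^{\beta-r}$ for a sufficiently large $C_1=C_1(\beta)$. If nothing is accepted, let $\hat S=[-1,1]$.

**Theorem 4** *In model (2), let at most $\exp(\ell^3)$ nonempty classes $\mathcal F_j\subset\mathcal P$ be given. As $n\to\infty$, uniformly in these classes and in $m\in\mathcal M$:*

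*(i) $\Pr(\theta_r\in\hat S)\to1$, uniformly over all $P\in\mathcal P$;*

*(ii) $\Pr\{\mathrm{length}(\hat S)\le C\ell^{2r}h_{N_-}(\mathcal F_j)^{\beta-r}\}\to1$, uniformly over $j$ and $P\in\mathcal F_j$.*

The midpoint of $\hat S$ gives the upper bound in Theorem 2. A wrongly specified class can lengthen the interval, but it does not affect the coverage statement.

## 4. Comparison with Existing Rates

### 4.1. Regular Errors

**Corollary 5** *Every nonempty $\mathcal F\subset\mathcal P$ has $h_N\le CN^{-1/(2\beta+1)}$. If $\mathcal F$ contains a fixed law with finite Fisher information, then $h_N\asymp N^{-1/(2\beta+1)}$.*

For $\beta=5$ and $r=1$, this gives the window size $nh_n\asymp n^{10/11}$ and the squared-error exponent $8/11$ of Wang et al. (2019).

### 4.2. Rough Errors

For $0<\alpha<2$, let $\mathcal R_\alpha$ consist of the densities $f\in\mathcal P$ such that $f\le\Lambda$ and, for all $0<t\le1$,
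$$H^2(f,f(\cdot-t))\le\Lambda t^\alpha,\qquad\sup_{0<s\le t}\|f-f(\cdot-s)\|_2^2\ge t^\alpha/\Lambda.$$
For example, the uniform density has $\alpha=1$. The class also contains densities whose roughness is spread over a whole interval.

**Corollary 6** *Let $\Lambda$ be sufficiently large in terms of $\alpha$ and $\nu$. In model (2), up to powers of $\log n$, the error $R_n(\{f\})$ has order $n^{-(\beta-r)/(\alpha\beta+1)}$ for each $f\in\mathcal R_\alpha$. In the same sense, $R_n(\mathcal R_\alpha)$ has order $n^{-(\beta-r)\kappa}$, where*
$$\kappa=\max\left\{\frac{3\beta+1}{(2\beta+1)(\alpha\beta+\beta+1)},\ \frac2{2\alpha\beta+\beta+2}\right\}.$$

One always has $1/(2\beta+1)<\kappa<1/(\alpha\beta+1)$. The two regimes meet at $\alpha=(1-1/\beta)/2$. Above this value, most of the information comes from the finest scale at which the density can be learned. Below it, most comes from still finer scales, at which the density is learned only slightly. Table 1 gives three examples.

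| | $\alpha=1.5$ | $\alpha=1$ | $\alpha=0.25$ |
|---|---|---|---|
| Regular rate | 0.364 | 0.364 | 0.364 |
| Unknown law in $\mathcal R_\alpha$ | 0.431 | 0.529 | 0.842 |
| Known law in $\mathcal R_\alpha$ | 0.471 | 0.667 | 1.778 |

Table 1: The exponent $x$ in the error $n^{-x}$, for $\beta=5$ and $r=1$.

## 5. Conclusion and Extensions

For Taylor classes with a uniform random design and a bounded fractional error moment, we have shown the following.

(1) Predictive Fisher information determines the minimax error for every class of error laws, up to logarithmic factors in the sample size and the error.

(2) This accuracy is compatible with asymptotic coverage under all laws obeying the moment bound.

(3) For the rough densities of Section 4.2, not knowing the law costs an explicit power of $n$.

The results have limits. We have not optimized the logarithms, and we do not show that the constant in Proposition 1 is attainable. The procedure needs $\beta$ and uses exhaustive search. The lower bound uses rapidly varying remainders, so on a Hölder ball contained in $\mathcal M$ only the upper bound is asserted. Finally, we do not settle the narrower question of whether least absolute deviations on higher-order differences can be efficient.

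## Appendix A. Proofs of Theorem 3 and Proposition 1

For a density $q$ on $\mathbb R^d$, let $\Xi$ be a random vector whose density is the squared modulus of the unitary Fourier transform of $\sqrt q$. This representation is classical; see Stam (1959). By Plancherel's theorem,
$$H^2(q,q(\cdot-v))=2\,\mathrm E\{1-\cos(v^T\Xi)\}.\tag{6}$$
Any permutation of coordinates that preserves $q$ also preserves the law of $\Xi$.

**Proof of Theorem 3** Let $\tilde q$ be the density of all $2n$ variables, and let $(\Xi,\Xi')$ be its Fourier vector. Exchanging $\Xi_i$ with $\Xi_i'$ preserves the law of this vector. Hence the law of the differences $W_i=\Xi_i-\Xi_i'$ is invariant under separate sign changes, and
$$\mathrm E\cos\Big(\sum_iv_iW_i\Big)=\mathrm E\prod_i\cos(v_iW_i).$$
For $c_i\in[-1,1]$ we have $1-\prod c_i\le\sum(1-c_i)$. Also, $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$. Since taking marginals decreases $H$,
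$$H^2(q,q(\cdot-v))\le H^2(\tilde q,\tilde q(\cdot-(v,-v)))\le4\sum_i2\,\mathrm E\{1-\cos(v_i\Xi_i)\}.$$
By (6), the $i$th summand is the squared Hellinger distance produced by shifting only $Y_i$. That shift leaves the law of the other variables unchanged. The summand therefore equals $\mathrm E\,H^2(\bar f_i,\bar f_i(\cdot-v_i))$. ∎

**Proof of Proposition 1** Fix a prior with $J=\mathrm E\,I(\bar P)<\infty$, and let $q$ be the mixture density of the $2k+1$ errors. Shifting one coordinate and using (1), (6) and Fatou's lemma gives $\mathrm E\,\Xi_1^2\le J/4$.

Let $v$ be the shortest vector of the form $(p(j/n))_{|j|\le k}$ with $p'(0)=1$. Then $\sum v_j=0$ and $|v|^2=1/V_k$. Exchangeability and $\mathrm E(\sum\Xi_j)^2\ge0$ give
$$\mathrm E(v^T\Xi)^2=|v|^2(\mathrm E\,\Xi_1^2-\mathrm E\,\Xi_1\Xi_2)\le\frac{2k+1}{2k}\cdot\frac J{4V_k}.$$

We may assume that $V=\mathrm{Var}_q(T)$ is finite. Shifting $q$ by $tv$ adds $t$ to the mean of $T$ and preserves its variance. Center $T$ between the two means. The Cauchy–Schwarz inequality then yields
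$$t^2\le(4V+t^2)\,H^2(q,q(\cdot-tv))\le(4V+t^2)\,t^2\,\mathrm E(v^T\Xi)^2.$$
Divide by $t^2$ and let $t\to0$. The maximal mean squared error is at least $V$, which proves the claim. ∎

## Appendix B. Proof of the Lower Bound in Theorem 2

Put $N=N_+$ and $h=h_N(\mathcal F)$. Choose a prior $\Pi$ for which the sum in (3) is at most 2.

*Two random regression functions.* For $x\ne0$, let $u(x)$ be the power of two in $(|x|/(2\ell),\,|x|/\ell]$, and put $u(0)=0$. Divide $[-1,1]$ into $n^3$ equal cells. Let $\xi(x)$ be constant on each cell, with independent standard normal values clipped to $[-\ell/2,\ell/2]$. Define
$$m_0(x)=u(x)^\beta\xi(x),\qquad m_1=m_0+v,\qquad v(x)=\tfrac12h^{\beta-r}x^r\,1(|x|\le h).$$
We have $|m_0(x)|\le|x|^\beta/2$ and $|v(x)-\frac12h^{\beta-r}x^r|\le|x|^\beta/2$. Thus both functions belong to $\mathcal M$, and their values of $\theta_r$ differ by $h^{\beta-r}/2$.

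Draw $P$ from $\Pi$, independently of $\xi$. It suffices to show that the total variation distance between the two resulting laws of the data tends to zero, uniformly in $\mathcal F$.

With probability $1-o(1)$, the design points fall in distinct cells and none of their values $\xi(X_i)$ is clipped. Up to $o(1)$ in total variation, we may therefore assume the following. Given the design and $P$, the responses under $m_0$ are independent with laws $P_{u(X_i)}$. Under $m_1$ they are shifted by $v(X_i)$.

*Comparison with the reference sample.* For every $w>0$,
$$\Pr\{u(X_i)\le w\}\le2\ell w.\tag{7}$$
Let $E$ be the event that every $u(X_i)$ lies in $U_N$ and that each $u\in U_N$ occurs at most $Nu/2$ times. By (7) and Markov's inequality, $\Pr(E^c)\le C\ell^2n/N=o(1)$.

On $E$, the doubled sample of Theorem 3 is distributed as part of a reference sample. Each $\bar f_i$ is then a conditional expectation of $\bar P_{u(X_i)}$. By Theorem 3 and convexity, the squared Hellinger distance between the two laws, given the design, is at most
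$$4\sum_{i:\,|X_i|\le h}\mathrm E\,H^2\big(\bar P_{u(X_i)},\,\bar P_{u(X_i)}(\cdot-v(X_i))\big).\tag{8}$$

*Summing over scales.* For any law $G$, convexity and (1) give $H^2(G_w,G_{2w})\le Cw^{2\beta}I(G_w)$. Let $u\in U_N$ with $u\le h$, and let $|t|\le h^\beta$. Then
$$H(G_u,G_u(\cdot-t))\le2H(G_u,G_h)+H(G_h,G_h(\cdot-t))\le C\sum_{w\in U_N,\ u\le w\le h}w^\beta I(G_w)^{1/2}.$$
The sum has $O(\ell)$ terms. Square it, substitute into (8), and average over the design using (7). The expectation of (8) on $E$ is at most
$$C\ell^2n\sum_{w\in U_N,\,w\le h}w^{2\beta+1}\,\mathrm E\,I(\bar P_w)\le C\ell^2n/N=o(1).$$
Total variation distance is at most $H$, so the proof is complete. ∎

## Appendix C. Proof of Theorem 4

Throughout, $N=N_-$ and $n$ is large. All bounds are uniform in $m$, $P$ and the classes.

We have $\sigma_u\ge n^{-\beta}$ and $P(|\epsilon|>n^{c_0}/2)\le2^\nu\Lambda n^{-c_0\nu}$. We choose $c_0$ so large that the truncation and rounding errors below are $O(n^{-10})$, and we call such errors negligible. Note that $\mathcal P$ is convex, so it contains every $\bar P$.

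### Probes and Information

**Lemma 7** *In (4), allow any measurable $g:\mathbb R\to[0,1]$ and any law $P$. Put $M=A^2$ and $\Omega_*=\max(\Omega,1/n)$. Then for all $t$,*
$$\sigma_u|M'(t)|\le3\ell\,\Omega_*\{A(t)+\Omega_*\},\tag{9}$$
$$|A(t+s)-A(t)|\le5\ell^{-1/2}\Omega_*\qquad\text{whenever }|s|\le2\sigma_u/\ell^2.\tag{10}$$

**Proof** Rescale so that $\sigma_u=1$. Then $|M^{(j)}|\le\|\phi_1^{(j)}\|_1\le\sqrt{j!}$. On $[t-1,t+1]$, the Taylor polynomial of $M$ at $t$ of degree $J=\lceil\ell\rceil$ has error at most $\{(J+1)!\}^{-1/2}\le n^{-2}$. On this interval it therefore differs from $M(t)$ by at most
$$\Omega\{2A(t)+\Omega\}+n^{-2}\le2\Omega_*\{A(t)+\Omega_*\}.$$
Bernstein's inequality states that $|Q'(0)|\le J\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $J$. This gives (9).

For $|s|\le2/\ell^2$, integrating (9) gives
$$\Delta:=|M(t+s)-M(t)|\le12\ell^{-1}\Omega_*\{A(t)+\Omega_*\}.$$
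Now use $|A(t+s)-A(t)|\le\Delta/A(t)$ if $A(t)\ge\Omega_*$, and $|A(t+s)-A(t)|\le\sqrt\Delta$ otherwise. ∎

**Lemma 8** *If $G\in\mathcal P$ and $\eta=\sigma_u^2I(G_u)\ge1/n$, then some probe $(u,g)$ has $\Omega^2\ge c\eta/\ell^3$ under $G$.*

**Proof** Let $f=G_u$ and $s=\sigma_uf'/f$. Under $f$, the variable $s$ is a conditional expectation of a standard normal variable. Hence $\mathrm Ee^{s^2/4}\le\sqrt2$. In the identity
$$\eta=\int_0^\infty2y\Pr(|s|>y)\,dy,$$
the ranges $y<1/n$ and $y>\ell$ contribute $O(n^{-2})$. There are therefore a sign and a $y\in[1/n,\ell]$ with $y^2\Pr(\pm s>y)\ge c\eta/\ell$.

Take $g=1(\pm s>y)$. Then $M(0)=\Pr(\pm s>y)$ and $\sigma_u|M'(0)|\ge yM(0)$. If $\Omega_*\le A(0)$, then (9) gives $\Omega_*\ge yA(0)/(6\ell)$. If $\Omega_*>A(0)$, the same bound holds because $y\le\ell$. Thus $\Omega_*^2\ge c\eta/\ell^3>n^{-2}$, and so $\Omega=\Omega_*$.

After translating $g$, we have $|A(t)-A(0)|^2\ge c\eta/\ell^3$ for some $|t|\le\sigma_u$. Truncate $g$, average it over the cells of $\Gamma$, and round its values. The result lies in $\mathcal G$. Since $\|f'\|_1\le1/\sigma_u$, the changes in $M(0)$ and $M(t)$ are negligible. ∎

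### Constructing the List

Record each member of a reference sample by its cell in $\Gamma$, with one extra symbol for values outside the grid. This produces a word of length $2N-1$ over an alphabet of size at most $n^C$. A *learner* is a map from words to probes. There are finitely many learners.

**Lemma 9** *Suppose that $\mathcal I_N(h)>1$. There is a randomized learner which, for every $P\in\mathcal F$, returns a good probe with $u\le h$ with probability at least $n^{-2}$.*

**Proof** Fix a prior, and let $V=\sum_{u\le h}Nu\sigma_u^2I(\bar P_u)$. We have $\mathrm EV>1$, and $V\le2N$ by (1). Hence $\Pr(V>1/2)\ge1/(4N)$.

On this event, some $u\le h$ satisfies $Nu\sigma_u^2I(\bar P_u)\ge c/\ell$. Lemma 8 then gives a probe with $\Omega^2\ge c/(Nu\ell^4)\ge2\tau_u^2$ under $\bar P$.

The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, so $\Omega^2$ is convex in the error law. It is also at most one. The posterior probability that this probe is good for $P$ is therefore at least $\tau_u^2$. Consequently, some rule succeeds with prior-averaged probability at least $1/(4N^2\ell^5)\ge2n^{-2}$.

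Redrawing each observation uniformly within its cell changes its law negligibly in total variation. Thus, for every prior, some learner has average success probability at least $n^{-2}$.

Associate with each $P\in\mathcal F$ the vector of success probabilities of all learners. The closed convex hull of these vectors is compact and finite-dimensional. The minimax theorem, applied to this hull, gives the required mixture of learners. ∎

This success probability is small, and we can afford only about $\log n$ independent reference samples. The next lemma overcomes the difficulty by guessing a few letters. Such guesses resemble the boosters in Bourgain's appendix to Friedgut (1999), but the proof uses only a martingale.

Given $T$ words of equal length, a *$K$-splice* is a word of that length made of at most $K+1$ consecutive pieces. Each piece is copied, in the same positions, from one of the given words, except that its last letter may be arbitrary.

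**Lemma 10** *Let $Z$ be a word with independent letters from a finite alphabet, and suppose $\Pr(Z\in E)\ge2^{-K}$. Take $T=8K+1$ independent copies of $Z$. With probability at least $1-e^{-2K}$, some $K$-splice of them lies in $E$.*

**Proof** Define the *value* of a prefix as the probability that an independent completion lies in $E$. The empty prefix has value at least $2^{-K}$.

Suppose that the current prefix has value $0<z<1$, and put $z'=\min(1,2z)$. Append letters from an unused copy. Stop as soon as there is some letter whose addition would raise the value to at least $z'$.

The values form a martingale and remain below $z'$ up to and including the stopping time. If the word is completed without stopping, its value is zero. Hence $z\le z'\Pr(\text{stop})$, and so $\Pr(\text{stop})\ge1/2$.

On stopping, append the favorable letter. Otherwise, return to the previous prefix. After at most $K$ successes the value is one, and a final copy completes the word. By Hoeffding's inequality, $8K$ attempts fail to suffice with probability at most $e^{-2K}$. ∎

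The learner needs Gaussian blur, whereas the residuals contain an unknown remainder. Further noise can convert one into the other.

**Lemma 11** *Let $s\ge\ell^2/4$. There is a set $\mathcal K$ of at most $\exp(C\ell^2)$ laws with the following property. For every law $\rho$ on $[-1,1]$, some $\mu\in\mathcal K$ satisfies $\|\rho*\mu-\gamma_{\sqrt2s}\|_1\le n^{-3}$.*

**Proof** Put $J=\lceil\ell\rceil$, $\Delta=\delta_0-\rho$ and $k=\sum_{j=0}^{J-1}\Delta^{*j}*\phi_s$. Then $\int k=1$, and
$$\|\rho*k-\phi_s\|_1=\|\Delta^{*J}*\phi_s\|_1\le\|\phi_s^{(J)}\|_1\le(\sqrt J/s)^J.$$
This is smaller than any fixed negative power of $n$.

We next show that $k$ is nearly nonnegative. We have
$$|\Delta^{*j}*\phi_s(x)|\le\sup_{|y-x|\le j}|\phi_s^{(j)}(y)|,\qquad|\phi_s^{(j)}(y)|\le s^{-j}\big(|y|/s+\sqrt j\big)^j\phi_s(y).$$
The second inequality is the usual bound on Hermite polynomials. For $|x|\le s\ell^{3/4}$ and $1\le j<J$, the $j$th term of $k$ is therefore at most $2(2\ell^{3/4}/s)^j\phi_s(x)$ in absolute value. So $k>0$ on this range. Outside it, the integral of $|k|$ is at most $C2^J\exp(-\ell^{3/2}/4)$. Hence the normalized positive part $k_\rho$ of $k$ satisfies $\|\rho*k_\rho-\phi_s\|_1\le n^{-4}$.

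Suppose that the first $J-1$ moments of two laws $\rho,\rho'$ on $[-1,1]$ agree to within $n^{-5}$. Taylor's formula in $L^1$ gives $\|(\rho-\rho')*\phi_s\|_1\le n^{-4}$. Partition the moment vectors into $\exp(O(\ell^2))$ boxes of side $n^{-5}$. Choose one $\rho'$ from each nonempty box, and let $\mathcal K$ consist of the laws $k_{\rho'}*\gamma_s$. ∎

Each block $B_u$ contains on average $nu/(4\ell^2)\ge Nu\ell^{10}/4$ observations. By Chernoff's bound, all blocks contain enough observations with probability $1-o(1)$. We condition on the block memberships from now on.

Let $p^\circ$ be the grid polynomial obtained by rounding the Taylor coefficients of $m$. Then
$$|m-p^\circ|\le2\sigma_u/\ell^2\quad\text{on }B_u,\qquad u\in U_N.\tag{11}$$

**Proposition 12** *Suppose that $h_N(\mathcal F)<1$. From the first subsamples one can construct a list of at most $\exp(C\ell^3)$ probes. For $P\in\mathcal F$, with probability $1-o(1)$, it contains a good probe with $u\le2h_N(\mathcal F)$.*

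**Proof** Apply Lemma 9 with $h=2h_N(\mathcal F)$, and draw $n^3$ learners independently from the resulting mixture. For a given $P\in\mathcal F$, call a learner *useful* if its success probability is at least $n^{-2}/2$. Each draw is useful with probability at least $n^{-2}/2$. So, with probability $1-o(1)$, some draw is useful.

Put $K=\lceil\log_2(2n^2)\rceil$ and $T=8K+1$. For each $u$, apply Lemma 11 with $s=\ell^2/(2\sqrt2)$, taking $2\sigma_u/\ell^2$ as the unit of length. This gives a set $\mathcal K_u$.

For every grid polynomial $p$ and every choice of $\mu_u\in\mathcal K_u$, $u\in U_N$, proceed as follows. Take $TNu\le k_u$ residuals $Y_i-p(X_i)$ from the first subsample of each $B_u$, and add independent noise with law $\mu_u$. Arrange the results into $T$ words. Apply every drawn learner to every $K$-splice of these words, and list all outputs.

There are $\exp(O(\ell^3))$ choices of $p$ and $(\mu_u)$. Each has $\exp(O(\ell^2))$ splices. This proves the size bound.

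Now take $p=p^\circ$. On $B_u$, a residual is the sum of $\epsilon_i$ and the independent variable $m(X_i)-p^\circ(X_i)$. By (11) and Lemma 11, one choice of $(\mu_u)$ gives data within $n^{-2}$ in total variation of $T$ independent reference samples. Apply Lemma 10 to the success set of a useful learner. ∎

If $h_N(\mathcal F)=1$, use the empty list. Merging at most $\exp(\ell^3)$ lists preserves the size bound, with a larger $C$.

### Validation

**Lemma 13** *Let $X$ be uniform on an interval $B$, and let $v$ be a polynomial of degree at most $D$. There is $C_0=C_0(D)$ with the following property. If $\sup_Bv-\inf_Bv>C_0\sigma$ and $|s|\le2\sigma$, then the laws of $v(X)$ and $v(X)+s$ are within $1/4$ in total variation.*

**Proof** Split $B$ into at most $2D$ intervals on which both $v$ and $|v'|$ are monotone. Each contributes a unimodal subdensity to the law of $v(X)$. For a unimodal subdensity, the $L^1$ distance from its translate by $s$ is at most twice the largest mass of an interval of length $|s|$. By the Remez inequality, that mass is at most $C(2/C_0)^{1/D}$. Take $C_0$ large. ∎

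**Proof of Theorem 4** Condition on the list, which is independent of the second and third subsamples.

*Concentration.* Let $\bar W$ be the mean of $k$ iid variables in $[0,1]$. Bernstein's probability inequality gives $|\bar W^{1/2}-(\mathrm E\bar W)^{1/2}|\le C\sqrt{z/k}$ with probability at least $1-2e^{-z}$. Given the second subsamples, each set $E^\pm$ is fixed and has probability at least $1/4$. It contains at least $k_u/8$ points of the third subsample, except with probability $e^{-ck_u}$.

Take a union bound over $\exp(O(\ell^3))$ quantities. With probability $1-o(1)$, every $a(t)$ with $t\in\Gamma$, and every $d^\pm$, is within
$$C(\ell^3/k_u)^{1/2}=o(\tau_u)$$
of the square root of the corresponding population mean.

The bound for $a(t)$ extends to all real $t$. Within the range of $\Gamma$, use the fact that $\psi$ is $\sigma_u^{-1}$-Lipschitz. Outside that range, both means are negligible on the event $\max|\epsilon_i|\le n^{c_0}/2$. We work on all these events.

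The population counterpart of $a(t)$ is the $L^2$ norm of $A(t+m(X)-p(X))$, for $X$ uniform on $B_u$. Minkowski's inequality therefore gives, for every triple,
$$\omega\le\Omega+o(\tau_u).\tag{12}$$

*A good probe is accepted with $p=p^\circ$.* Suppose that $\Omega\ge\tau_u$. By (10) and (11), $a(t)=A(t)+o(\Omega)$ uniformly in $t$. Hence $\omega=(1+o(1))\Omega\ge\tau_u/2$.

Given $X=x\in B_u$, the square root of the mean of $\psi(Y-\tilde p(X)+t)$ is
$$A(t+m(x)-\tilde p(x))=A(t+p^\circ(x)-\tilde p(x))+o(\Omega)=b(x)+o(\Omega).$$
Averaging over $E^-$ and $E^+$ gives $d^-\le b^-+o(\Omega)$ and $d^+\ge b^+-o(\Omega)$. Thus (5) holds.

Together with Proposition 12, this proves (ii) when $h_N(\mathcal F_j)<1$. When $h_N(\mathcal F_j)=1$, the length bound holds by construction.

*Every accepted triple is accurate.* Let $(p,u,g)$ be accepted, under any $P\in\mathcal P$. By (12), $\Omega\ge\tau_u/3$ and $\omega\le(1+o(1))\Omega$.

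Use (5) with $\tilde p=p^\circ$, and write $b_t^\pm$ for the quartiles at $t$. By (10) and (11), both $d^-$ and $d^+$ equal $A(t)+o(\Omega)$. Hence, for all $t,t'\in\Gamma$,
$$A(t)\le b_t^-+\omega/10+o(\Omega),\qquad A(t')\ge b_{t'}^+-\omega/10-o(\Omega).\tag{13}$$

Put $v=p-p^\circ$, and suppose that its range on $B_u$ is longer than $C_0\sigma_u$. Let $|t-t'|\le2\sigma_u$. The set $\{a\ge b_t^-\}$ has probability at least $3/4$ under the law of $t+v(X)$. The set $\{a\le b_{t'}^+\}$ has probability at least $3/4$ under the law of $t'+v(X)$. By Lemma 13 these sets intersect, so $b_t^-\le b_{t'}^+$.

Now (13) gives $A(t)-A(t')\le\omega/5+o(\Omega)$ for all such $t,t'\in\Gamma$. Rounding to $\Gamma$ has a negligible effect on $A^2$, and $A^2$ is negligible near and beyond the ends of $\Gamma$. It follows that $\Omega\le\Omega/5+o(\Omega)$, a contradiction.

Thus the range of $v$ on $B_u$ has length at most $C_0\sigma_u$. Rescale $B_u$ to $(1/2,1]$ and use the equivalence of norms on polynomials modulo constants. Since $r\ge1$, the $r$th coefficient of $v$ has absolute value at most
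$$C(\ell^2/u)^r\sigma_u=C\ell^{2r}u^{\beta-r}.$$
The rounding error in $p^\circ$ is smaller. This proves (i). ∎

## Appendix D. Proofs of Corollaries 5 and 6

**Proof of Corollary 5** By the moment bound, every $\bar P_u$ puts mass at least $1/2$ on a fixed bounded interval. Every density satisfies $\sup f\le\frac12I(f)^{1/2}$. Hence $I(\bar P_u)\ge c$, and $\mathcal I_N(h)\ge cNh^{2\beta+1}$ for $h\in U_N$. Conversely, convolution decreases Fisher information. A point mass at $f$ therefore gives $\mathcal I_N(h)\le2Nh^{2\beta+1}I(f)$. ∎

**Proof of Corollary 6** Constants may now depend on $\alpha$. Let $\hat f$ be the characteristic function of $f\in\mathcal R_\alpha$. Since $f\le\Lambda$, we have $\|f-f(\cdot-t)\|_2^2\le4\Lambda^2t^\alpha$ for $0<t\le1$. Average this over $t\in(0,b)$ and use Plancherel's theorem. Together with the lower condition defining $\mathcal R_\alpha$, this gives
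$$\int\min(1,b^2z^2)\,|\hat f(z)|^2\,dz\asymp b^\alpha,\qquad0<b\le1.$$
The upper bound also holds for $b>1$. Apply it at $b/K$ and at $Kb$. The frequencies outside the band $F_b=\{1/(Kb)\le|z|\le K/b\}$ then contribute at most $C(K^{-\alpha}+K^{\alpha-2})b^\alpha$. For a large constant $K$, therefore,
$$\int_{F_b}|\hat f|^2\ge cb^\alpha.\tag{14}$$
Moreover, for any density $G\le\Lambda$ and any $\sigma\le b$,
$$I(G*\gamma_\sigma)\ge\Lambda^{-1}\|(G*\phi_\sigma)'\|_2^2\ge cb^{-2}\int_{F_b}|\hat G|^2.\tag{15}$$

*A known law.* By (14) and (15), $I(f*\gamma_\sigma)\ge c\sigma^{\alpha-2}$ for $\sigma\le1$. For standard normal $\xi$,
$$(f*\phi_\sigma)'(x)=(2\sigma)^{-1}\mathrm E[\xi\{f(x+\sigma\xi)-f(x-\sigma\xi)\}].$$
The Cauchy–Schwarz inequality gives $\sigma^2I(f*\gamma_\sigma)\le\mathrm E\{\xi^2H^2(f,f(\cdot-2\sigma\xi))\}\le C\sigma^\alpha$. Hence $h_N(\{f\})\asymp N^{-1/(\alpha\beta+1)}$.

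*A lower bound on the information for every prior.* Define
$$w(b)=b^{\alpha-2}\min(1,Nb^{\alpha+1+1/\beta}),\qquad W(\sigma)=\max_{\sigma\le b\le1}w(b).$$
Take $b\ge\sigma_u$ with $b^{1/\beta}\in U_N$. The reference sample has $Nb^{1/\beta}$ members with blur $b$. For $z\in F_b$, these give an unbiased estimator of $\hat f(z)$ with variance at most $C/(Nb^{1/\beta})$.

Put $s(z)=\mathrm E|\hat f(z)|^2$, and let $\bar\varphi(z)$ be the posterior mean of $\hat f(z)$. The $L^2$ inner product of $\bar\varphi(z)$ with the unbiased estimator equals $s(z)$. Thus
$$\mathrm E|\bar\varphi(z)|^2\ge\frac{s(z)^2}{s(z)+C/(Nb^{1/\beta})}.$$
The right side is increasing and convex in $s(z)$. By (14), the average of $s$ over $F_b$ is at least $cb^{\alpha+1}$. Jensen's inequality and (15) give $\mathrm E\,I(\bar P_u)\ge cw(b)$. Maximizing over $b$ yields
$$\mathrm E\,I(\bar P_u)\ge cW(\sigma_u).\tag{16}$$

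*A prior that nearly attains (16).* Let $f_0$ be the logistic density. Let $\chi$ be a compactly supported $C^2$ orthonormal wavelet (Daubechies, 1992). For $b=1,\frac12,\frac14,\dots$ and integers $0\le k<1/b$, put $\chi_{bk}(x)=b^{-1/2}\chi(x/b-k)$. Define
$$f=f_0+c_1\sum_bb^{(\alpha+1)/2}\sum_k\zeta_{bk}\chi_{bk}.$$
The $\zeta_{bk}$ are independent uniform signs for $b\ge N^{-2\beta/\alpha}$, and equal one otherwise.

Level $b$ has supremum norm and $L^2$ norm $O(c_1b^{\alpha/2})$. Its derivative has $L^2$ norm $O(c_1b^{\alpha/2-1})$. For small $c_1$, it follows that $f$ is a density comparable to $f_0$ and that $H^2(f,f(\cdot-t))\le Ct^\alpha$.

Since $\chi$ has mean zero and compact support, every $g\in L^2$ satisfies
$$\sum_k\langle g,\chi_{bk}\rangle^2\le C\sup_{0<s\le b}\|g-g(\cdot-s)\|_2^2.$$
The left side is $O(b^2)$ for $f_0$. It is therefore at least $cb^\alpha$ for $f$ when $b$ is small. So $f\in\mathcal R_\alpha$ if $\Lambda$ is large.

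Write $\|g\|_*^2=\int g^2e^{|x|}dx$. For $\sigma\le1$ we have $f*\phi_\sigma\ge ce^{-|x|}$. If $g$ is supported in a fixed bounded interval, Minkowski's inequality gives
$$\|g*\phi_\sigma^{(j)}\|_*\le C\sigma^{-j}\|g\|_2,\qquad j=0,1.\tag{17}$$
Each $\chi_{bk}$ is the derivative of a compactly supported function with $L^2$ norm $O(b)$. By (17), changing the sign $\zeta_{bk}$ moves the law of the reference sample by a squared Hellinger distance of at most
$$Cb^{\alpha+1}\sum_{u\in U_N}Nu\min(1,b^2u^{-2\beta})\le CNb^{\alpha+1+1/\beta}.$$

Given the other signs, the second moment of the posterior mean of $\zeta_{bk}$ is at most this squared distance. Hiding the other signs can only reduce that moment. Apply (17) to each of the $O(\log N)$ random levels. The fixed levels have total $L^2$ norm $O(N^{-\beta})$, so they contribute $O(1)$. We obtain
$$\{\mathrm E\,I(\bar P_u)\}^{1/2}\le C+C\sum_{b\ge N^{-2\beta/\alpha}}\frac{b\,w(b)^{1/2}}{\max(b,\sigma_u)}\le C(\log N)\,W(\sigma_u)^{1/2}.\tag{18}$$
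The last step uses that $b^2w(b)$ is increasing.

*Solving for the bandwidth.* The function $\sigma^2W(\sigma)$ is increasing. By (16) and (18), $h_N(\mathcal R_\alpha)$ is therefore within logarithmic factors of the solution of $Nh^{2\beta+1}W(h^\beta)=1$.

Put $b_*=N^{-\beta/(\alpha\beta+\beta+1)}$. For $\sigma\le b_*$ we have $W(\sigma)=\max\{w(b_*),w(\sigma)\}$. The two branches give the equations
$$Nh^{2\beta+1}b_*^{\alpha-2}=1,\qquad N^2h^{2\alpha\beta+\beta+2}=1.$$
The root of the first satisfies $h^\beta\le b_*$. The required solution is thus the smaller of the two roots, which is $N^{-\kappa}$. Theorem 2 completes the proof. ∎
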